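# Last-iterate rates of an inertial KM-type extragradient scheme: the roles of dimension and smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial KM-type extragradient scheme of AlNemer, Ali and Kazmi for a monotone Lipschitz variational inequality and a hierarchical fixed point problem. The parameters are constant and, as in their work, a common solution is assumed to exist. We determine the worst-case residual of the $n$th iterate up to constant factors in its logarithm, uniformly in the dimension $d\le\infty$. For fixed $d$ and large $n$ it is $n^{-\Theta(1/d)}$, with no error bound or differentiability assumption. If the variational inequality is unconstrained and its operator has a $\nu$-Hölder derivative, $0<\nu<1$, it is
$$n^{-\Theta(\min\{d,\log n\}^{-\gamma})},\qquad \gamma=1/\log_2\tfrac{2}{1-\nu}.$$
In the unconstrained case a Lipschitz derivative gives $O(n^{-1/4})$ in every dimension. It is therefore the only member of the Hölder scale that yields a dimension-free polynomial rate. With constraints, the general lower bound holds even for a linear operator.

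**MSC:** 47H09; 47J25; 65K15; 90C60

**Keywords:** Hierarchical fixed point problem; Variational inequality; Inertial KM-type scheme; Extragradient method; Last-iterate rate

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal P_{\mathcal C}$ is the metric projection onto a nonempty closed convex set $\mathcal C\subset\mathcal H$. The mappings $U,V:\mathcal C\to\mathcal C$ are nonexpansive, with fixed point sets $\mathrm F(U)$ and $\mathrm F(V)$. The mapping $h:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz. The hierarchical fixed point problem of Moudafi and Maingé [2] asks for $\bar u\in\mathrm F(U)$ with
$$\langle \bar u-V\bar u,\bar u-u\rangle\le0,\quad\forall u\in\mathrm F(U),\tag{1.1}$$
and the variational inequality asks for $\bar u\in\mathcal C$ with
$$\langle h\bar u,u-\bar u\rangle\ge0,\quad\forall u\in\mathcal C.\tag{1.2}$$

Moudafi [3] approached (1.1) by a Krasnoselski–Mann (KM) iteration of convex combinations of $U$ and $V$. Korpelevich [4] introduced the extragradient step for (1.2), and Nadezhkina and Takahashi [5] composed it with a nonexpansive mapping. Inertial versions of the KM and extragradient iterations appear in [6–8]. In 2021, AlNemer, Ali and Kazmi [1] combined these ingredients. With constant parameters, their scheme reads
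$$\left.\begin{aligned}t_k&=u_k+\eta(u_k-u_{k-1}),\\ v_k&=\mathcal P_{\mathcal C}(t_k-\mu ht_k),\qquad w_k=\mathcal P_{\mathcal C}(t_k-\mu hv_k),\\ y_k&=\sigma Vw_k+(1-\sigma)Uw_k,\\ u_{k+1}&=(1-\alpha)t_k+\alpha y_k.\end{aligned}\right\}\tag{1.3}$$
We assume that
$$0<\mu L<1,\quad \alpha,\sigma\in(0,1),\quad 0\le\eta<1,\quad \alpha\eta(1+\eta)<(1-\alpha)(1-\eta)^2.\tag{1.4}$$
The last inequality is the usual condition for inertial KM iterations [9], and it covers the constant parameters allowed in [1] (see Remark 3.5).

It is proved in [1] that $u_k$ converges weakly when some point of $\mathrm F(V)$ solves both (1.1) and (1.2). Every common fixed point of $U$ and $V$ solves (1.1), so this hypothesis says that
$$\Gamma:=\mathrm{Sol}(1.2)\cap\mathrm F(U)\cap\mathrm F(V)\ne\emptyset.$$
Inertia is introduced in [1] for the sake of speed, but no rate is given. The natural quantity to estimate is
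$$\mathrm{res}_n=\|t_n-v_n\|+\|w_n-Uw_n\|+\|w_n-Vw_n\|.$$
Fejér monotonicity gives $\min_{k\le n}\mathrm{res}_k=O(n^{-1/2})$, but it gives no rate for $\mathrm{res}_n$ itself.

For each ingredient separately, the last iterate is well understood. The KM residual is $O(n^{-1/2})$ [10]. Golowich et al. [11] obtained the same rate for the unconstrained extragradient method when the derivative of $h$ is Lipschitz. Gorbunov, Loizou and Gidel [12] removed that assumption, and Cai, Oikonomou and Zheng [13] allowed constraints. Thus neither smoothness nor dimension affects the order of these bounds. The extragradient mapping need not be nonexpansive [12], however, so these results do not pass to the composition. A gap between best and last iterates is known for optimistic multiplicative weights in games [14].

In this paper we show that the last-iterate rate of (1.3) depends on both smoothness and dimension, and we find the dependence. Under (1.4) and $\Gamma\neq\emptyset$, Theorem 3.1 gives the following worst-case values of $\mathrm{res}_n$, where $\gamma=1/\log_2\frac2{1-\nu}$.

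| Data | Fixed dimension $d$, large $n$ | $d=\infty$ |
|---|---|---|
| Any $\mathcal C$, $h$ Lipschitz (or even linear) | $n^{-\Theta(1/d)}$ | $(\log n)^{-\Theta(1)}$ |
| $\mathcal C=\mathcal H$, $Dh$ $\nu$-Hölder, $0<\nu<1$ | $n^{-\Theta(d^{-\gamma})}$ | $\exp\bigl(-\Theta((\log n)^{1-\gamma})\bigr)$ |
| $\mathcal C=\mathcal H$, $Dh$ Lipschitz | $O(n^{-1/4})$ | $O(n^{-1/4})$ |

For example, a $\frac12$-Hölder derivative gives $n^{-\Theta(1/\sqrt d)}$ in dimension $d$ and $e^{-\Theta(\sqrt{\log n})}$ in Hilbert space. So the assumption of [11], which is superfluous for the extragradient method, cannot be weakened to any smaller Hölder exponent for (1.3) without losing the dimension-free polynomial rate.

The upper bounds compare the orbit with its own time shifts and count its near returns. The lower bounds use a cascade in which each stage passes from a time scale $T$ to $\sqrt T$. Three devices are borrowed: the approximate normal vectors of Monteiro and Svaiter [15], the averaged Jacobians of [11], and the method of prescribing an orbit and then extending by Kirszbraun's theorem, as in Genel and Lindenstrauss [16].

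## 2 Preliminaries

Replacing $h$ by $\mu h$, we take $\mu=1$ in all proofs. Then $h$ is $\kappa$-Lipschitz with $\kappa=\mu L<1$. The Hölder condition, for $0<\nu\le1$, is
$$\|Dh(x)-Dh(x')\|\le\Lambda\|x-x'\|^\nu,\quad\forall x,x'\in\mathcal H,\tag{2.1}$$
where $Dh$ is the Fréchet derivative. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $\alpha,\eta,\sigma,\mu,L,\Lambda,\nu$ and the bound $D$ on the initial distance, and never on $n$ or the dimension.

We use two classical facts. A nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ extends to a nonexpansive mapping on $\mathcal H$ [17]. If a smooth function $F(a,\xi)$ is convex in $a$ and concave in $\xi$, then $(\nabla_aF,-\nabla_\xi F)$ is monotone [18].

**Lemma 2.1** *For $t\in\mathcal H$ put $v=\mathcal P_{\mathcal C}(t-ht)$, $w=\mathcal P_{\mathcal C}(t-hv)$, $g=t-v$ and $e=w-v$. Use primes for a second point, and write $\Delta t=t-t'$, and so on.*

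(a) *We have $\|e\|\le\kappa\|g\|$ and*
$$\|\Delta w\|^2\le\|\Delta t\|^2-\|\Delta g\|^2+\kappa^2(\|g\|^2+\|g'\|^2)-2\langle e,e'\rangle.$$

(b) *If $\mathcal C=\mathcal H$ and (2.1) holds, then $\|\Delta w\|^2\le\|\Delta t\|^2+K\|g\|^2\|\Delta t\|^{2\nu}$.*

*Proof* Put $f=ht-hv$. Then $\|e\|\le\|f\|\le\kappa\|g\|$. The vector $\mathsf n=t-hv-w$ is normal to $\mathcal C$ at $w$, so $\langle\mathsf n,v-v'\rangle\ge-\langle\mathsf n,e\rangle$. Together with the monotonicity of $h$, this gives
$$\begin{aligned}\|\Delta w\|^2-\|\Delta t\|^2&=\|\Delta e\|^2-\|\Delta g\|^2-2\langle\Delta(hv+\mathsf n),\Delta v\rangle\\&\le\|\Delta e\|^2-\|\Delta g\|^2+2\langle\mathsf n,e\rangle+2\langle\mathsf n',e'\rangle.\end{aligned}\tag{2.2}$$
Since $\mathsf n=(t-ht-v)+f-e$ and $\langle t-ht-v,e\rangle\le0$, we have
$$\|e\|^2+2\langle\mathsf n,e\rangle\le2\langle f,e\rangle-\|e\|^2\le\kappa^2\|g\|^2.$$
This proves (a).

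In (b), $\mathsf n=\mathsf n'=0$ and $e=Mg$, where $M=\int_0^1Dh(v+sg)\,ds$. Here $\|M'\|\le\kappa$, and $\|\Delta M\|\le K\|\Delta t\|^\nu$ because $\|\Delta v\|\le2\|\Delta t\|$. Hence
$$\|\Delta e\|^2\le(\kappa\|\Delta g\|+\|\Delta M\|\|g\|)^2\le\|\Delta g\|^2+(1-\kappa^2)^{-1}\|\Delta M\|^2\|g\|^2,$$
and (2.2) gives (b). □

**Lemma 2.2** *Let $u_k,t_k,y_k$ be any sequences satisfying the first and last lines of (1.3). Put*
$$\l=\frac\alpha{1-\eta},\qquad z_k=\frac{u_k-\eta u_{k-1}}{1-\eta},\qquad\tilde z_k=z_k-u_k,\qquad Z_k=\lambda^{-1/2}(z_k,\tilde z_k).$$
*Then $t_k=z_k-\eta\tilde z_k$ and $z_{k+1}-z_k=\lambda(y_k-t_k)$. Moreover, for an invertible diagonal $2\times2$ matrix $Q$ depending only on $\alpha$ and $\eta$,*
$$\|y_k\|^2-\|t_k\|^2=\|Z_{k+1}\|^2-\|Z_k\|^2+\|Q(Z_{k+1}-Z_k)\|^2.$$

*Proof* The first two identities follow by substitution, as does $\tilde z_{k+1}=\eta(\tilde z_k+s)$ with $s=z_{k+1}-z_k$. Expanding squares gives
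$$\lambda(\|y_k\|^2-\|t_k\|^2)=\|z_{k+1}\|^2-\|z_k\|^2+(\lambda^{-1}-1)\|s\|^2-2\eta\langle s,\tilde z_k\rangle,$$
$$-2\eta\langle s,\tilde z_k\rangle=\|\tilde z_{k+1}\|^2-\|\tilde z_k\|^2+\frac{1+\eta}{1-\eta}\|\tilde z_{k+1}-\tilde z_k\|^2-\frac{2\eta^2}{1-\eta}\|s\|^2.$$
Finally, $\lambda^{-1}-1-2\eta^2/(1-\eta)>0$ by (1.4). □

The next lemma provides a rotation that stays away from its starting point for a long time.

**Lemma 2.3** *Let $m\ge4$ be an integer and $N\ge1$. There are a skew-symmetric matrix $\Omega$ on $\mathbb R^{2m}$ with $\|\Omega\|\le1$ and a unit vector $\psi_0$ such that*
$$\|e^{x\Omega}\psi_0-\psi_0\|^2\ge cN^{-8/m}\min\{1,x^2\},\qquad0\le x\le N.$$

*Proof* Identify $\mathbb R^{2m}$ with $\mathbb C^m$ and take $e^{x\Omega}\psi_0=m^{-1/2}(e^{i\beta_jx})_{j\le m}$, with $\beta_j$ independent and uniform on $[\frac12,1]$. The distance $P(x)$ in the statement is 1-Lipschitz, and $P(x)^2=\frac4m\sum_j\sin^2(\beta_jx/2)$. In particular $P(x)\ge cx$ on $[0,1]$.

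Let $x\ge1$ and let $\epsilon>0$ be small. Each event $|\sin(\beta_jx/2)|\le\epsilon$ has probability at most $K\epsilon$. If $P(x)\le\epsilon$, at least half of these events occur, which has probability at most $2^m(K\epsilon)^{m/2}$. Take an $\epsilon/2$-net of $[1,N]$ with at most $2N/\epsilon$ points. Since $m/2-1\ge m/4$, the union bound over the net is less than 1 for $\epsilon=cN^{-4/m}$ with $c$ small. For some choice of the $\beta_j$ we therefore have $P\ge\epsilon/2$ on $[1,N]$. □

## 3 Rate of convergence theorem

**Scheme and problem classes** Fix parameters satisfying (1.4) and numbers $\Lambda,D>0$. For $d\in\mathbb N\cup\{\infty\}$, let $\mathfrak P_0(d)$ be the class of all data of Section 1 such that $\dim\mathcal H\le d$ and $\|u_0-q\|,\|u_1-q\|\le D$ for some $q\in\Gamma$. For $0<\nu\le1$, let $\mathfrak P_\nu(d)$ be the subclass in which $\mathcal C=\mathcal H$ and (2.1) holds. Let $\mathcal R_\nu(n,d)$ be the supremum of $\mathrm{res}_n$ for scheme (1.3) over $\mathfrak P_\nu(d)$.

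**Theorem 3.1** *For each $\nu\in[0,1]$ there are $c,K,n_0>0$ such that, for all $n\ge n_0$ and $1\le d\le\infty$,*
$$e^{-K\Theta_\nu(n,d)}\le\mathcal R_\nu(n,d)\le e^{-c\,\Theta_\nu(n,d)},$$
*where:*

(a) $\Theta_0(n,d)=\dfrac{\log n}{d}+\log\log n$;

(b) $\Theta_\nu(n,d)=\dfrac{\log n}{\min\{d,\log n\}^{\gamma}}$ *with* $\gamma=\dfrac1{\log_2(2/(1-\nu))}$, *for* $0<\nu<1$;

(c) $\Theta_1(n,d)=\log n$. *In this case, more precisely, $\mathcal R_1(n,d)\le Kn^{-1/4}$.*

*The lower bounds hold with $U=V$ and $u_0=u_1$. In* (a) *they hold with $h$ linear and skew-symmetric and $\mathcal C$ a product of Lorentz cones and a Euclidean space.*

We prove the upper bounds in this section and the lower bounds in Section 4. Write
$$\ell=\log n,\qquad d_*=\min\{d,\ell\},\qquad p=\frac1{1-\nu}\quad(\nu<1),$$
so that $(2p)^\gamma=2$.

Fix data in $\mathfrak P_\nu(d)$. Put $\phi_{k,l}=\|Z_k-Z_l\|^2$ and $Z_*=\lambda^{-1/2}(q,0)$, and let $\delta_k$ be the squared norm of
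$$\mathsf R_k=\bigl(t_k-v_k,\ \sqrt{\sigma(1-\sigma)}\,(Uw_k-Vw_k),\ Q(Z_{k+1}-Z_k)\bigr).$$

**Lemma 3.2** *There are constants $c_0,K_0,K>0$ such that, for all $k,l\ge1$,*
$$\mathrm{res}_k^2+\phi_{k,k+1}\le K\delta_k,\tag{3.1}$$
$$(1-\kappa^2)\delta_k\le\|Z_k-Z_*\|^2-\|Z_{k+1}-Z_*\|^2,\tag{3.2}$$
$$\phi_{k+1,l+1}\le\phi_{k,l}-c_0\delta_l+K_0\delta_k,\tag{3.3}$$
$$\phi_{k+1,l+1}\le\phi_{k,l}+K\delta_k\phi_{k,l}^{\,\nu}\qquad(\text{with }0^0=1).\tag{3.4}$$
*In particular, $\sum_k\delta_k\le K$ and $\phi_{k,l}\le K$.*

*Proof* Inequality (3.1) follows from $\|w_k-t_k\|\le2\|t_k-v_k\|$ and $y_k-t_k=(z_{k+1}-z_k)/\lambda$. Next,
$$\|y_k-y_l\|^2\le\|w_k-w_l\|^2-\sigma(1-\sigma)\|(U-V)w_k-(U-V)w_l\|^2.$$
Apply Lemma 2.2 to the difference of the two shifted orbits, and then use Lemma 2.1(a):
$$\begin{aligned}\phi_{k+1,l+1}-\phi_{k,l}&\le-\|\mathsf R_k-\mathsf R_l\|^2+\kappa^2(\delta_k+\delta_l)+2\sqrt{\delta_k\delta_l}\\&\le-(1-\kappa^2)(\delta_k+\delta_l)+4\sqrt{\delta_k\delta_l}.\end{aligned}$$
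Young's inequality gives (3.3), and hence (3.4) for $\nu=0$. The same computation against the constant orbit at $q$ gives (3.2). For $\nu>0$, we obtain (3.4) by using Lemma 2.1(b) instead, together with $\|t_k-t_l\|^2\le K\phi_{k,l}$. □

Fix $n$. For real $m\in[0,n]$, let $E(m)$ be the sum of the last $\lfloor m\rfloor$ terms of $\delta_1,\dots,\delta_n$. By (3.1), $\mathrm{res}_n^2\le KE(m)$ whenever $m\ge1$. The next lemma uses the dimension, and the one after it uses smoothness.

**Lemma 3.3** *For $1\le m\le n$, we have $E(m)\le K(m/n)^{c/d}$.*

*Proof* We may assume that $d<\infty$, that $m$ is an integer and that $E(m)>0$. Fix $\epsilon\in(0,\frac12]$ with $(1+K_0)\epsilon\le c_0(1-\epsilon)$, and put $B=2(1+K_0)$. Let $e_0$ be a constant bounding $E(n)$ and all $\phi_{k,l}$, and put $e_i=(1-\epsilon)^ie_0$. Let $m_i$ be the largest integer in $[0,n]$ with $E(m_i)\le e_i$. Define
$$I_i=\{k:\ n-m_i<k\le n,\ \phi_{k,n}\le Be_i\}.$$
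Then $|I_0|=n$. We claim that
$$|I_i|+1\le K^d(|I_{i+1}|+1).\tag{3.5}$$

The points $Z_k$, $k\in I_i$, lie in a ball of radius $\sqrt{Be_i}$ in a space of dimension at most $2d$. By the volume bound for coverings, $I_i$ splits into at most $K^d$ classes within which $\phi_{k,l}\le\epsilon e_i$. Split each class into its late part, where $k>n-m_{i+1}$, and its early part.

Let $l$ be the largest element of one part, let $k$ be any element of that part, and put $\tau=l-k$. Summing (3.3) gives
$$\phi_{n-\tau,n}\le\epsilon e_i+K_0E(m_i)\le Be_{i+1}.$$
We also have $\tau\le m_{i+1}$. This is clear for a late part. For an early part, $m_{i+1}<n$, so $E(m_{i+1}+1)>e_{i+1}$. If $\tau>m_{i+1}$, then summing (3.3) one step further would give
$$0\le\phi_{n+1-\tau,n+1}\le\epsilon e_i-c_0E(m_{i+1}+1)+K_0\bigl(E(m_i)-E(m_{i+1}+1)\bigr).$$
The right side is strictly less than $\bigl((1+K_0)\epsilon-c_0(1-\epsilon)\bigr)e_i\le0$, a contradiction.

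Thus $n-\tau\in I_{i+1}\cup\{n-m_{i+1}\}$. Each part therefore has at most $|I_{i+1}|+1$ elements, which proves (3.5).

Let $j\ge1$ be the first index with $e_j<E(m)$. Then $|I_j|\le m_j\le m-1$, so (3.5) gives $n\le K^{dj}m$. Consequently $E(m)\le e_{j-1}\le K(m/n)^{c/d}$. □

**Lemma 3.4** *Let $0\le\nu<1$. There is a constant $K_1\ge1$ such that, whenever $m\ge1$, $0<\epsilon\le1$ and $64m^2\epsilon^{-3}\le N\le n$,*
$$E(m)\le K_1\bigl[(E(N)-E(m))^p+\epsilon\bigr].$$

*Proof* Passing to integer parts, assume that $m,N$ are integers with $N\ge32m^2\epsilon^{-3}$. Put $M=\lceil1/\epsilon\rceil$. The intervals $(n-m-\tau,n-\tau]$ for $\tau=m,2m,\dots,Mm$ are disjoint. Choose $\tau$ so that the sum of the $\delta_k$ over the corresponding interval is at most $K\epsilon$. With $k_1=n-m+1-\tau$, summing (3.3) over $m$ steps gives
$$c_0E(m)\le\phi_{k_1,k_1+\tau}+K\epsilon.\tag{3.6}$$

Since $m\le\tau\le N/4$, the interval $(n-N,n-m]$ contains at least $N/(2\tau)$ disjoint blocks of $\tau$ consecutive integers. On one of them, say $[k_0,k_0+\tau)$, the sum of the $\delta_k$ is at most $K\tau/N$. Here $k_0\le k_1$. By (3.1) and the Cauchy–Schwarz inequality,
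$$\phi_{k_0,k_0+\tau}\le K\tau^2/N\le K\epsilon.$$

By concavity, (3.4) implies $\phi_{k+1,l+1}^{1-\nu}\le\phi_{k,l}^{1-\nu}+K\delta_k$. Summing from $k_0$ to $k_1-1$, we obtain
$$\phi_{k_1,k_1+\tau}^{1/p}\le(K\epsilon)^{1/p}+K(E(N)-E(m)).$$
Insert this in (3.6). □

*Proof of the upper bounds in Theorem 3.1* Since $\Theta_\nu(n,d)\to\infty$ as $n\to\infty$, uniformly in $d$, multiplicative constants can be absorbed by enlarging $n_0$.

(a) Put $\vartheta=K_1/(1+K_1)$. Lemma 3.4 with $\epsilon=1/m$ gives $E(m)\le\vartheta E(m^{11})+1/m$ when $m\ge2$ and $m^{11}\le n$. Start at $m=\ell$ and iterate $\lfloor\log_{11}(\ell/\log\ell)\rfloor$ times. This gives $\delta_n\le E(\ell)\le K\ell^{-c}$. Lemma 3.3 gives $\delta_n\le Kn^{-c/d}$. The geometric mean of the two bounds proves (a).

(b) Now $p>1$. Fix $K_2\ge1$ with $K_2^{p-1}\ge2K_1$.

Let $I$ be a large integer. For $n\ge n_0(I)$, Lemma 3.4 applies with $\epsilon=1/I$, $N=n^{3^{-i}}$ and $m=N^{1/3}$, for each $0\le i<I$. One of these $I$ differences $E(N)-E(m)$ is at most $K/I$. Hence $N_1=n^{3^{-I}}$ satisfies $E(N_1)\le K/I$. Fix $I$ so that $K_2E(N_1)\le e^{-1}$. Lemma 3.3 also gives $K_2E(N_1)\le Ke^{-c\ell/d}$. Together, these bounds imply
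$$K_2E(N_1)\le e^{-a_1},\qquad a_1=c_1\ell/d_*\ge c_1,$$
for a constant $c_1>0$.

Define
$$a_j=p^{j-1}a_1,\qquad\epsilon_j=\frac{e^{-a_{j+1}}}{2K_1K_2},\qquad N_{j+1}=(N_j\epsilon_j^3/64)^{1/2}.$$
If $K_2E(N_j)\le e^{-a_j}$ and $N_{j+1}\ge1$, then Lemma 3.4 gives
$$K_2E(N_{j+1})\le K_1K_2^{1-p}e^{-pa_j}+K_1K_2\epsilon_j\le e^{-a_{j+1}}.$$
Moreover, $\log N_{j+1}\ge\frac12\log N_j-Ka_j$. By induction,
$$\log N_j\ge2^{1-j}\log N_1-2Ka_j.$$
Thus $N_j\ge1$ as long as $(2p)^{j-1}\le cd_*$. Take the largest such $j$, or $j=1$ if there is none. Then $p^{j-1}\ge cd_*^{1-\gamma}$, and so
$$\delta_n\le e^{-a_j}\le\exp(-c\,\ell d_*^{-\gamma}).$$

(c) By (3.4), $\phi_{k+1,k+2}\le(1+K\delta_k)\phi_{k,k+1}$. Since $\sum_k\delta_k\le K$, this and (3.1) give
$$\phi_{n,n+1}\le K\min_{k\le n}\phi_{k,k+1}\le K/n.$$
Now (3.2) gives $\delta_n\le K\phi_{n,n+1}^{1/2}\le Kn^{-1/2}$. □

*Remark 3.5* We compare the setting with earlier schemes.

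(i) The restriction on $\alpha$ in [1] has the form $B(\eta+\alpha\delta)\le(1-\alpha)\delta$, with $\delta>0$ and $B>\eta(1+\eta+\delta)$. The arithmetic–geometric mean inequality then gives $\eta+\sqrt{\alpha\eta(1+\eta)}<\sqrt{1-\alpha}$, which implies the last inequality in (1.4). The requirement in [1] that the first step have no inertia amounts to $u_0=u_1$.

(ii) For $\eta=0$ and $U=V$, scheme (1.3) is the constant-parameter scheme of [5]. Both sides of Theorem 3.1 apply to it. In particular, no inertia allowed by (1.4) changes $\Theta_\nu$.

## 4 Worst-case examples

Let $0\le\nu<1$. We construct $h$ explicitly, prescribe an orbit, and verify that $w_k\mapsto y_k$ is nonexpansive.

The construction proceeds in stages. Each stage contains a rotating vector whose amplitude grows. The extragradient step expands distances by enough to compensate for this growth. Shortly before time $n$ the vector contracts, and this contraction compensates for a rise of the residual in the next, faster stage.

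We first build the expanding step. Let $\mathcal L=\{(a_0,a_1)\in\mathbb R\times\mathbb R^{2m}:\|a_1\|\le a_0\}$ be the Lorentz cone.

**Lemma 4.1** *For each $m$ there are a Euclidean space of dimension at most $6m+3$, a closed convex cone $\mathcal C$ in it, and a monotone $\kappa$-Lipschitz mapping $h$ with $h(0)=0$, as follows. If $\nu=0$, then $h$ is linear and skew-symmetric, and $\mathcal C$ is the product of $\mathcal L$ and a Euclidean space. If $\nu>0$, then $\mathcal C$ is the whole space and (2.1) holds.*

*To each triple $(s,R,\psi)$ with $0<4s\le R\le\frac12$ and $\psi$ a unit vector of $\mathbb R^{2m}$, there corresponds a point $t$ with these properties, in the notation of Lemma 2.1:*

(i) *$t$ lies in a fixed linear subspace contained in $\mathcal C$. It has at most six components, each of the form $A(s,R)$ or $A(s,R)\psi$, where $|s^iR^j\partial_s^i\partial_R^jA|\le KR$ for $i+j\le3$.*

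(ii) $\|t-v\|\ge s$.

(iii) *For any two such points, and also for $t'=0$ with $s'=0$,*
$$\|\Delta w\|^2\ge\|\Delta t\|^2-(\Delta s)^2+c\|\Delta(sR^\nu\psi)\|^2.$$

*Proof* **The case $\nu=0$.** Use variables $(a_0,a_1,\xi,b_0,b_1)$ with $a_1,b_1\in\mathbb R^{2m}$ and the others real. Let $\mathcal C$ be given by $(a_0,a_1)\in\mathcal L$. With $\varepsilon=\kappa/2$, put
$$h=\varepsilon(\xi,\ b_1,\ b_0-a_0,\ -\xi,\ -a_1),\qquad t=(0,0,s,s/\varepsilon,-s\psi).$$
We have $\mathcal P_{\mathcal L}(-1,\psi)=0$ and $\mathcal P_{\mathcal L}(0,\psi)=\frac12(1,\psi)$. Hence
$$v=(0,0,0,s/\varepsilon+\varepsilon s,-s\psi),\qquad w=(\tfrac{\varepsilon s}2,\tfrac{\varepsilon s}2\psi,-\varepsilon^2s,s/\varepsilon,-s\psi).$$
Properties (i)–(iii) can be read from these formulas.

**The case $0<\nu<1$.** Use variables $a,\xi,b\in\mathbb R\times\mathbb R^{2m}$. Fix smooth functions on $\mathbb R$ as follows:

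- $\varphi\ge0$ is supported in $[1,2]$ and is not identically zero.
- $0\le\zeta\le1$, with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$.
- $G$ is nonincreasing, constant on $(-\infty,-3]$, convex on $[-2,\infty)$ and zero on $[3,\infty)$, with $G'<0<G''$ on $[-2,2]$.
- $\tilde G$ is convex and nonincreasing, affine on $(-\infty,-4]$ and zero on $[-1,\infty)$, with $\tilde G''>0$ on $[-3,-2]$.

Put $\omega(a)=a_0-\sqrt{1+\|a_1\|^2}$, which is concave, and $B(a)=\varphi(a_0)\zeta(\|a_1\|^2)a_1$. Define
$$F_1(a,\xi)=\zeta(\|\xi\|^2)\bigl[\xi_0\langle\xi_1,B(a)\rangle+K_3\|\xi\|^2G(\omega(a))\bigr]+K_4\tilde G(\omega(a)).$$

We choose $K_3$ and $K_4$ so that $F_1$ is convex in $a$. On $\{\omega\ge-2\}$, the Hessian of $G\circ\omega$ is positive semidefinite. It is at least $cI$ on the support of $B$, where $\|a_1\|^2\le2$ and $|\omega|\le1$. For large $K_3$, the bracket therefore has a positive semidefinite $a$-Hessian on $\{\omega\ge-2\}$. On $\{\omega\le-2\}$ we have $B=0$, and for large $K_4$ the function $F_1$ is a convex nonincreasing function of $\omega$.

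The second and third derivatives of $F_1$ are bounded independently of $m$, and $F_1$ and $\nabla F_1$ vanish at the origin. Set
$$F(a,\xi)=\int_0^1\rho^{2+\nu}F_1(a/\rho,\xi/\rho)\,\frac{d\rho}\rho.$$
Then $F$ is convex in $a$ and $\|D^2F\|\le K_5$. Also $D^2F$ is $\nu$-Hölder, because
$$\int_0^1\rho^\nu\min\{1,r/\rho\}\frac{d\rho}\rho\le Kr^\nu.$$
Define
$$h(a,\xi,b)=\varepsilon\bigl(\nabla_aF,\ K_5\xi-\nabla_\xi F+b,\ -\xi\bigr).$$
This is $\varepsilon$ times the sum of a skew-symmetric mapping and the saddle operator of the convex–concave function $F-K_5\|\xi\|^2/2$. It is therefore monotone. For a small constant $\varepsilon$, it is $\kappa$-Lipschitz and satisfies (2.1). Since $\omega\ge-1$ on $\mathcal L$,
$$\nabla F(a,0)=0,\qquad\forall a\in\mathcal L.\tag{4.1}$$

Take $a=R(2,\psi)$ and $\xi=(s,0)$. Scales $\rho\le R/4$ contribute nothing to $\nabla F(a,\xi)$, since there $\omega(a/\rho)\ge3$. At the other scales $\|\xi/\rho\|\le1$, so the cutoff in $\xi$ equals 1. We obtain
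$$\nabla_\xi F(a,\xi)=\bigl(sH(R),\ k_0sR^\nu\psi\bigr),$$
where
$$k_0=\int_0^\infty y^{-\nu}\varphi(2y)\,dy>0,\qquad H(R)=2K_3\int_0^1\rho^\nu G\Bigl(\frac{2R}\rho-\sqrt{1+\frac{R^2}{\rho^2}}\Bigr)\frac{d\rho}\rho.$$
The function $y\mapsto G(2y-\sqrt{1+y^2})$ is smooth on $[0,\infty)$ and vanishes for $y\ge4$. Hence $|R^jH^{(j)}(R)|\le K$ for $j\le3$. Furthermore, $-\nabla_aF(a,\xi)\in\mathcal L$, because $G'\le0$ and $\nabla\omega\in\mathcal L$.

Let $t=(a,\xi,b)$ with $b=(\varepsilon^{-1}-K_5)\xi+\nabla_\xi F(a,\xi)$. Then (i) holds, and
$$v=(a-\varepsilon\nabla_aF,\ 0,\ b+\varepsilon\xi),$$
which gives (ii). The first component of $v$ lies in $\mathcal L$, so (4.1) yields
$$w=(a,\ \xi-\varepsilon b-\varepsilon^2\xi,\ b).$$
Only the middle component differs from that of $t$. It was $(s,0)$, and its vector part is now $-\varepsilon k_0sR^\nu\psi$. This proves (iii). □

We next describe how to prescribe an inertial orbit. Let $\pi_i=\eta^i/(1+\eta)^{i+1}$ for $i\ge0$, so that $\sum\pi_i=1$ and $\sum i\pi_i=\eta$. For a curve $f$ on $(-\infty,1]$, put
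$$\bar f(x)=\sum_{i\ge0}\pi_if(x-i),\qquad\hat f(x)=f(x)+\alpha^{-1}\bigl(\bar f(x+1)-f(x)\bigr).$$
Then
$$t_k=f(k-n),\qquad u_k=\bar f(k-n),\qquad y_k=\hat f(k-n)\tag{4.2}$$
satisfy the first and last lines of (1.3) for $k\le n$.

By a *pair* we mean $(x,x')$ with $x\le0$ and either $x'<x$ or $x'=*$. The symbol $*$ represents the solution, and every function is given the value $0$ there. Write
$$\Delta f=f(x)-f(x'),\qquad\chi_T=\min\{1,(x-x')/T\},$$
with $\chi_T=1$ if $x'=*$. In estimates for a pair, functions written without an argument are evaluated at $x$. A dot denotes the derivative.

**Lemma 4.2** *Let $S\ge1$, and let $M$ be positive and nondecreasing, with $M(x+1)\le2M(x)$. Suppose that $\|f^{(j)}\|\le MS^{-j}$ on $(-\infty,1]$ for $0\le j\le3$. Then every pair satisfies $\|\Delta f\|\le2M\chi_S$ and*
$$\|\Delta\hat f\|^2-\|\Delta f\|^2\le\frac2\lambda\langle\Delta\dot f,\Delta f\rangle+KM^2S^{-2}\chi_S^2.$$

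*Proof* The first estimate follows from the bounds on $f$ and $\dot f$. Put $f_1=\hat f-f$ and $f_2=f_1-\dot f/\lambda$. Since $\alpha^{-1}\sum\pi_i(1-i)=1/\lambda$, Taylor's formula gives $\|f_i^{(j)}\|\le KMS^{-i-j}$ for $i=1,2$ and $j=0,1$. Hence $\|\Delta f_i\|\le KMS^{-i}\chi_S$. Now expand $\|\Delta f+\Delta f_1\|^2$. □

For a pair, put
$$W(\mathcal E,T)=\frac{\mathcal E}{T}\,e^{x/T}\chi_T^2.$$

**Proposition 4.3** *There are constants $K_*>0$ and $c_*\in(0,\frac12]$ with the following property. Let $T\ge4p^2$, $0<\mathcal E\le1/400$ and $m\ge4$, and put*
$$\mathcal E^+=c_*T^{-4(2+p)/m}\mathcal E^p.$$
*Enlarge the space of Lemma 4.1 by an unconstrained factor $\mathbb R^{2m}$ on which $h=0$. Then there is a curve $t(x)$, $x\le1$, lying in a linear subspace contained in $\mathcal C$, such that $\|t(x)\|^2\le K\mathcal E$, $\|t(0)-v(0)\|^2\ge\mathcal E/T$, and every pair satisfies*
$$\|\Delta w\|^2-\|\Delta\hat t\|^2\ge-K_*W(\mathcal E,T)+K_*W(\mathcal E^+,\sqrt T).\tag{4.3}$$

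*Proof* Put $S=\sqrt T$. Apply Lemma 2.3 with $N=S$, and let $\psi(x)=e^{x\Omega/S}\psi_0$. With $\theta=cT^{-4/m}\le1$, we have $\|\Delta\psi\|^2\ge\theta\chi_S^2$ whenever $x-x'\le T$.

Let $A$ be positive and nondecreasing, with $A(x-T)\le e^{-1/2}A(x)$. Then every pair satisfies
$$\|\Delta(A\psi)\|^2=(\Delta A)^2+A(x)A(x')\|\Delta\psi\|^2\ge c\theta A^2\chi_S^2.\tag{4.4}$$
Indeed, the first term suffices if $A(x')\le e^{-1/2}A(x)$. Otherwise $x-x'<T$, and the second term suffices.

Let $\epsilon_1,\epsilon_2\in(0,1]$ be small constants, chosen below. Define
$$s(x)=\sqrt{\mathcal E/T}\,e^{x/(2T)},\qquad r(x)=(\epsilon_1\theta\mathcal E)^{p/2}e^{px/(2T)},\qquad R=r+4s.$$
Then $R\le10\sqrt{\mathcal E}\le\frac12$ for $x\le1$. Let $t(x)$ consist of the point of Lemma 4.1 attached to $(s(x),R(x),\psi(x))$, together with the extra component
$$X=r\psi-\epsilon_2\theta Y,\qquad Y=\varsigma r\psi,\qquad\varsigma(x)=e^{x/(2S)}.$$
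The bounds on $\|t(x)\|$ and $\|t(0)-v(0)\|$ follow from Lemma 4.1(i) and (ii). It remains to prove (4.3).

*The extragradient step.* It leaves $X$ unchanged, and $|\Delta s|\le s\chi_T$. By Lemma 4.1(iii) and (4.4),
$$\|\Delta w\|^2-\|\Delta t\|^2\ge-s^2\chi_T^2+c\theta s^2R^{2\nu}\chi_S^2.$$
Since $(1-\nu)p=1$, we have $\theta s^2r^{2\nu}=r^2/(\epsilon_1T)$. As $R\ge r$, it follows that
$$\|\Delta w\|^2-\|\Delta t\|^2\ge-s^2\chi_T^2+\frac{c\,r^2}{\epsilon_1T}\chi_S^2.\tag{4.5}$$

*The components from Lemma 4.1.* A vector component is $f=A\psi$, where $|A^{(j)}|\le KRT^{-j}$ for $j\le3$ by property (i). We have $\dot f=\Omega f/S+\dot A\psi$ and $\langle\Omega\Delta f,\Delta f\rangle=0$. Also $\|\Delta(\dot A\psi)\|\le KRT^{-1}\chi_S$. Since $S^2=T$, Lemma 4.2 gives
$$\|\Delta\hat f\|^2-\|\Delta f\|^2\le K(r^2+s^2)T^{-1}\chi_S^2.\tag{4.6}$$
The same argument applies to the scalar components, with $\psi=1$ and $\Omega=0$.

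*The component $X$.* Here $\|X^{(j)}\|\le KrS^{-j}$ for $j\le3$, and
$$\dot X=\frac{\Omega X}S+\frac p{2T}X-\frac{\epsilon_2\theta}{2S}Y.$$
Since $\varsigma$ and $r$ are increasing, (4.4) gives
$$\langle\Delta Y,\Delta(r\psi)\rangle=\frac{\varsigma(x)+\varsigma(x')}2\|\Delta(r\psi)\|^2+\frac{\Delta\varsigma\,\Delta(r^2)}2\ge c\theta\varsigma r^2\chi_S^2.$$
Also $\|\Delta Y\|^2\le K\varsigma^2r^2\chi_S^2$ and $\varsigma\le1$. We can therefore fix $\epsilon_2$ so small that $\langle\Delta Y,\Delta X\rangle\ge c\theta\varsigma r^2\chi_S^2$. Since $S\ge2p$ and $x\le0$, we have $\varsigma r^2\ge(\epsilon_1\theta\mathcal E)^pe^{x/S}$. Lemma 4.2 now gives
$$\|\Delta\hat X\|^2-\|\Delta X\|^2\le Kr^2T^{-1}\chi_S^2-c\theta^2(\epsilon_1\theta\mathcal E)^pS^{-1}e^{x/S}\chi_S^2.\tag{4.7}$$

*Combining the estimates.* The constants in (4.5)–(4.7) do not depend on $\epsilon_1$. Fix $\epsilon_1$ so small that the last term of (4.5) dominates all the terms $Kr^2T^{-1}\chi_S^2$ in (4.6) and (4.7). Because $\chi_S\le S\chi_T$, the terms containing $s^2$ total at most $K_*s^2\chi_T^2=K_*W(\mathcal E,T)$. For small $c_*$, the last term of (4.7) supplies $K_*W(\mathcal E^+,S)$. □

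*Proof of the lower bounds in Theorem 3.1*

**Step 1: small dimension, and $\nu=1$.** On $\mathbb R$, take $h=0$, $U=V=(1-n^{-2})I$ and $u_0=u_1=D$. The orbit is bounded by Lemma 3.2, and
$$|u_{k+1}-u_k|\le\eta|u_k-u_{k-1}|+Kn^{-2}.$$
Hence $t_n\ge D/2$ and $\mathrm{res}_n\ge Dn^{-2}$ for large $n$. This proves the lower bound in (c). It also proves (a) and (b) when $d_*$ is bounded by a constant. From now on, $\nu<1$ and $d_*$ is larger than a suitable constant.

**Step 2: the cascade.** Let $J\ge1$ be the largest integer with $(2p)^{J+1}\le d_*$. Put
$$T_j=n^{2^{1-j}},\qquad m_j=4+\lfloor(2/3)^jd_*/40\rfloor.$$
Then $T_j\ge4p^2$ for $j\le J$. Let $\mathcal E_1$ be a small constant. Apply Proposition 4.3 to $(T_j,\mathcal E_j,m_j)$ for $j=1,\dots,J$, with $\mathcal E_{j+1}=\mathcal E_j^+\le\mathcal E_j/2$. Take the orthogonal sum of the resulting spaces, cones, mappings and curves. Monotonicity, the Lipschitz constant and, when $\nu>0$, condition (2.1) are preserved.

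Add an unconstrained real coordinate on which $h=0$, carrying the curve $f_0(x)=B_0e^{-x/n}$. We have
$$\hat f_0=\bigl(1-(\lambda n)^{-1}+O(n^{-2})\bigr)f_0,\qquad|\Delta f_0|\ge B_0\chi_n.$$
This coordinate therefore contributes at least $cB_0^2n^{-1}\chi_n^2$ to $\|\Delta w\|^2-\|\Delta\hat t\|^2$. Take $B_0^2=K\mathcal E_1$, with $K$ large enough for this to be at least $K_*W(\mathcal E_1,n)$.

The inequalities (4.3) now telescope. For the sequences (4.2), we obtain
$$\|y_k-y_l\|\le\|w_k-w_l\|,\qquad k,l\in\{1,\dots,n,*\},\tag{4.8}$$
where $y_*=w_*=0$. All the $u_k$ and $y_k$ with $1\le k\le n$ lie in a linear subspace contained in $\mathcal C$, and their squared norms are at most $K\mathcal E_1$.

**Step 3: starting from rest.** Redefine $u_0=u_1$, so that $t_1=u_1$. Recompute $w_1$, and put $y_1=t_1+(u_2-t_1)/\alpha$. Only the inequalities (4.8) involving the index 1 can now fail, and in squared form they fail by at most $K\mathcal E_1$.

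Add one more real coordinate, on which we run (1.3) with $h=0$, $U=V=\vartheta I$ and $u_0=u_1=B_1$, where $0<\vartheta<1$. In this coordinate $t_k=B_1P_k(\vartheta)$, where $P_1=1$ and $P_k$ is a polynomial of degree $k-1$. By Lemma 3.2, $P_k(\vartheta)\to0$. Fix $\vartheta$ outside the countable set on which some $P_k$, $k\ge2$, equals 1. Then $\inf_{k\ge2}|P_k(\vartheta)-1|>0$.

The new coordinate contributes a nonnegative amount to every difference $\|w_k-w_l\|^2-\|y_k-y_l\|^2$. It contributes at least $cB_1^2$ when exactly one index equals 1. Taking $B_1^2=K\mathcal E_1$ restores (4.8).

**Step 4: the mappings $U$ and $V$.** By (4.8) and Kirszbraun's theorem, the assignment $w_k\mapsto y_k$, $0\mapsto0$ extends to a nonexpansive mapping. Compose it with $\mathcal P_{\mathcal C}$, restrict it to $\mathcal C$, and call the result $U=V$. Then $0\in\Gamma$, and (1.3) follows the prescribed orbit up to time $n$.

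Fix $\mathcal E_1$ so small that $\|u_1\|\le D$. Since $d_*$ is large, the dimension is at most
$$2+\sum_{j\le J}(8m_j+3)\le2+35\log_2d_*+\tfrac25d_*\le d.$$
The data therefore belong to $\mathfrak P_\nu(d)$.

**Step 5: the residual.** The last stage gives $\mathrm{res}_n^2\ge\mathcal E_J/T_J$. By the definitions of $\mathcal E^+$, $T_j$ and $m_j$,
$$\log\frac1{\mathcal E_{j+1}}\le p\log\frac1{\mathcal E_j}+K+K\Bigl(\frac34\Bigr)^j\frac\ell{d_*}.$$

If $p>1$, we use $\ell/d_*\ge1$ and $(2p)^J\asymp d_*$ to obtain
$$\log\frac1{\mathrm{res}_n^2}\le Kp^J\frac\ell{d_*}+2^{1-J}\ell\le K\ell d_*^{-\gamma}.$$
This proves (b). If $p=1$, we obtain
$$\log\frac1{\mathrm{res}_n^2}\le KJ+K\frac\ell{d_*}\le K\Bigl(\log\ell+\frac\ell d\Bigr),$$
which proves (a). □

**Concluding remark 4.4** For constant parameters satisfying (1.4) and $\Gamma\ne\emptyset$, the last iterate of (1.3) has a polynomial residual rate in every finite dimension, with worst-case exponent of order $1/d$. In the unconstrained case, a $\nu$-Hölder derivative raises the exponent to order $d^{-\gamma}$, and only $\nu=1$ removes the dependence on $d$. Under constraints no smoothness of $h$ changes the order, since the examples in (a) have $h$ linear.

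We have not determined the constant factors in the exponents. The examples depend on $n$, and their mappings $U=V$ need not be smooth. The lower bounds apply to the variable-parameter scheme of [1], which contains the constant choices, but the upper bounds are proved only for constant parameters.
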